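# A sharp memory threshold for global minimization of Rastrigin-type functions by non-monotone direct search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-monotone acceptance rules are often credited with avoiding poor local minimizers, yet their complexity theory concerns stationarity, and its bounds worsen as the memory grows. We study max-$M$ direct search with two opposite random poll directions, in dimension $n\to\infty$. For partially separable objectives and long memory, we show that the iterates follow a Langevin dynamics at a self-generated temperature, as long as the average curvature stays positive and the partial derivatives stay moderate. We then consider weakly coupled sums of a one-dimensional multi-well function, such as the rotated Rastrigin function, with a distant random starting point. For $M=\lceil n^\mu\rceil$ there is an explicit critical exponent $\alpha$. If $\mu>\alpha$, the method locates the global minimizer in about $nM$ evaluations, with probability tending to one. If $\mu<\alpha$, the optimality gap falls to about $nM^{-1/\alpha}$ and stays there for any polynomial number of iterations. With fixed $M$, including the monotone case, the gap stays of order $n$.

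## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),$$

where $f$ is smooth, has many local minimizers, and is accessible only through its values. Direct search moves to a trial point when its value is sufficiently below a reference value. In the max-$M$ rule of Grippo, Lampariello, and Lucidi [10], the reference is the largest of $M$ recent values.

Ding, Tran, and Vicente [6] proved that max-$M$ direct search finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations. Their motivation is that monotone methods get trapped on complicated landscapes, and they ask for geometries on which non-monotonicity provably helps. A stationarity bound cannot detect such trapping, since it treats all local minimizers alike. We therefore ask how the quality of the point found depends on $M$.

### 1.1 Literature review

Direct search with random polling was analyzed in [9]. The view that non-monotonicity improves the chance of finding a global minimizer is expressed in [19]. It motivates the Metropolis-type line searches of [1, 8], where the guarantees concern stationarity and the evidence on global minimization is numerical. Late-acceptance hill climbing [3] is a related heuristic, in which longer memory is observed to give better solutions. Evolution strategies on the Rastrigin function have been studied through approximate progress rates [13].

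Simulated annealing has a sharp theory when the temperature schedule is supplied by the user [11]. The exponent in our results comes from that theory. Huse and Fisher [12] derived it for the residual energy of two-level systems. Catoni [4] showed that it governs optimal finite-horizon annealing on finite state spaces.

Several other ideas are borrowed. Sampling under an energy budget goes back to Creutz [5]. The ratio $\|\nabla f\|^2/\operatorname{tr}\nabla^2f$ is the configurational temperature of statistical mechanics [17]. Diffusion limits of random-walk Metropolis chains originate in [16]. The process studied here differs in that it is not reversible, adapts its stepsize, and must be followed for a diffusion time polynomial in $n$.

### 1.2 Our contributions

We analyze the deterministic-oracle method tested in [6], without modification and with arbitrary fixed stepsize parameters. Theorem 3.3 couples it with a Langevin dynamics.

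Our main results concern functions that, up to a rigid motion, have the form

$$f(x)=\sum_{i=1}^n\varphi(x_i)+\lambda g(x).$$

Here $\varphi$ is a bounded smooth perturbation of $t^2$ with a unique, nondegenerate global minimum $\varphi(0)=0$, and $\lambda g$ is a weak sparse coupling (Assumption 4.1). The minimum value is $0$. Define

$$\alpha=\max_{0<p/q\le1}\frac{\varphi(p)}{\varphi(q)}-1,\tag{1.1}$$

the largest ratio between the depth of a non-global well and the value at its bottom. Let the starting point be uniform on a sphere of radius $r\sqrt n$ about the minimizer, with $r$ a large constant. Fix $\varepsilon>0$. If $|\lambda|$ is below a constant independent of $n$, the following holds with probability tending to one.

| Memory | Optimality gap | Iterations $k$ |
|---|---|---|
| fixed $M\ge1$ | at least a constant times $n$ | all |
| $M=\lceil n^\mu\rceil$, $0<\mu<\alpha$ | between $n^{1-\mu/\alpha-\varepsilon}$ and $n^{1-\mu/\alpha+\varepsilon}$ | from $n^{1+\varepsilon}M$ to any fixed power of $n$ |
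| $M=\lceil n^\mu\rceil$, $\mu>\alpha$ | below every power of $1/n$ | from $n^{1+\varepsilon}M$ on |

These are Theorems 4.4, 5.1, and 5.2. Thus $n^\alpha$ is the critical memory. The method attains the exponent of optimally tuned annealing although it has no temperature parameter and no schedule.

## 2 The temperature of max-$M$ non-monotone direct search

**Algorithm 1.** Choose an integer $M\ge1$, $c>0$, $X_0$, $\Delta_0>0$, and $0<\theta<1<\gamma$. For $k=0,1,\dots$:

1. Let $R_k$ be the largest value of $f$ at $X_k$ and the $M-1$ preceding distinct iterates. Missing iterates are replaced by $X_0$.
2. Draw $D_k$ uniformly from the unit sphere. Let $\chi_k$ be the first of the signs $\chi=+1,-1$ for which $f(X_k+\chi\Delta_kD_k)\le R_k-c\Delta_k^2$. If neither qualifies, let $\chi_k=0$.
3. Set $X_{k+1}=X_k+\chi_k\Delta_kD_k$. Set $\Delta_{k+1}=\gamma\Delta_k$ if $\chi_k\ne0$ (success), and $\Delta_{k+1}=\theta\Delta_k$ otherwise (failure).

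The sequence $R_k$ is nonincreasing, and the slack $S_k=R_k-f(X_k)$ is nonnegative. Put

$$a(x)=\tfrac1n\operatorname{tr}\nabla^2f(x),\qquad G(x)=\tfrac1n\|\nabla f(x)\|^2,\qquad G_k=G(X_k).$$

The following heuristic guides the proofs. A step $\xi$ changes $f$ by about $\nabla f^\top\xi+a\Delta^2/2$. A long memory keeps $f$ almost constant, so $\nabla f^\top\xi$ must average $-a\Delta^2/2$, while the other components of $\xi$ are unbiased. This is a Langevin step at temperature $G/a$, and about $n$ steps make one unit of time.

The reference value loses about $G\approx R/n$ in every $M$ successes, so the temperature $T$ decays on the time scale $M$. A well of depth $H$ with bottom $q$ stops emptying when $e^{H/T}\approx M$. It then holds a fraction $e^{-\varphi(q)/T}\approx M^{-\varphi(q)/H}$ of the coordinates, which suggests (1.1).

**Conventions.** We let $n\to\infty$ with $c,\gamma,\theta,\Delta_0$ fixed. Constants $C$ may depend on all fixed parameters, but not on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/n$. Following [7], we write $A\prec A'$, or $A=O_\prec(A')$, if $|A|\le n^\delta A'$ w.o.p. for every $\delta>0$. All such bounds are uniform in the indices, so polynomially many can be combined. We use standard concentration inequalities, the entropy inequalities in [2], and the stochastic calculus in [15].

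## 3 Non-monotone direct search as a Langevin dynamics

**Assumption 3.1.** The function $f$ is a sum of $C^4$ elements. Each element depends on at most $K$ variables, and each variable enters at most $K$ elements. The partial derivatives of orders two to four of the elements are bounded by $K$.

The absolute row sums of $\nabla^2f$ are then at most $L=K^3$, and both $a$ and $\sqrt G$ are $C/\sqrt n$-Lipschitz.

Fix $\kappa>0$. Call $x$ *regular* if $a(x)\ge\kappa$ and $\|\nabla f(x)\|_\infty\le\ln^2n$. In this section, $M\ge2$, $X_0$ is regular with $G_0\ge\kappa$, and $\sigma$ is a stopping time, bounded by a power of $n$, such that $X_k$ is regular for $k<\sigma$.

Dropping the index $k$, write

$$u=\frac{\nabla f(X)}{\|\nabla f(X)\|},\qquad P=I-uu^\top,\qquad \zeta=\omega u+Pz,\qquad D=\frac{\zeta}{\|\zeta\|},$$

where $\omega\in\mathbb R$ and $z\in\mathbb R^n$ are independent standard Gaussians. The polynomials $\|\zeta\|^2-n$, $\zeta^\top\nabla^2f\,\zeta-na$, and $\nabla^3f[\zeta,\zeta,\zeta]$ are centered with variance at most $Cn$. By hypercontractivity they are $O_\prec(\sqrt n)$. The fourth-order Taylor remainder is at most $C\Delta^4\sum_iD_i^4\prec\Delta^4/n$. Hence, for $\Delta\le n^{1/4}$,

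$$f(X\pm\Delta D)-f(X)=\pm\Delta\sqrt G\,\omega+\tfrac12a\Delta^2+O_\prec\Big(\frac{\Delta\sqrt G+\Delta^2}{\sqrt n}\Big).\tag{3.1}$$

We first show that the stepsize and the slack adapt to the gradient.

**Lemma 3.1.** For $k\le\sigma$, we have $G_k\prec\Delta_k^2\prec G_k$ and $S_k\prec G_k$.

*Proof.* Let $y_k=\Delta_k/\sqrt{G_k}$. A failure requires $|\nabla f^\top D|<(L/2+c)\Delta$, which has conditional probability at most $Cy_k$. A success gives

$$y_{k+1}\ge\frac{\gamma y_k}{1+Ly_k/\sqrt n}\ge\min(\sqrt\gamma\,y_k,1).$$

For every $m>1$, it follows that

$$E[y_{k+1}^{-m}\mid\text{past}]\le\gamma^{-m/2}y_k^{-m}+1+C\theta^{-m}y_k^{1-m}\le\gamma^{-m/4}y_k^{-m}+C_m.$$

Since $y_0\ge\Delta_0/\ln^2n$, Markov's inequality gives $1/y_k\prec1$.

Next let $\ell=n^\delta$ with $\delta<1/20$. We prove by induction that, w.o.p., $y_k\le\ell^3$ and $S_k\le2\ell^5G_k$. Under these bounds, one iteration changes $G$ by a factor $1+O(\ell^3/\sqrt n)$. By (3.1), both trial points satisfy

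$$\tfrac14\kappa y^2-\ell y\le\frac{f(X\pm\Delta D)-f(X)}{G}\le Ly^2+\ell y.$$

A step therefore lowers $f$ by at most $\ell^2G/\kappa$. So a success requires $cy^2\le3\ell^5$, which preserves $y\le\ell^3$. Also, $S/G$ grows by at most $C\ell^2$ per iteration.

Consider a stretch on which $S/G\ge\ell^5$. Every iteration with $y\le\ell^2$ succeeds and multiplies $y$ by at least $\sqrt\gamma$. Since $y\ge1/\ell$, after $C\ln n$ iterations we have $y\ge\theta\ell^2$ for the rest of the stretch. From then on, each success lowers $S$ by at least $\ell^4G/C$, so $S/G$ does not increase. Thus $S/G\le\ell^5+C\ell^2\ln n\le2\ell^5$. ∎

We now construct a clock and a Brownian motion. Let $T_k$ be any function of the past such that

$$b_k:=T_k\,a(X_k)/G_k\in[1/C,C].$$

Let $\hat\chi_k$ be the outcome of Step 2 when the error term in (3.1) is dropped. It depends on $\omega_k$ and the past, but not on $z_k$. Set

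$$t_0=0,\qquad t_{k+1}=t_k+\frac{\hat\chi_k^2\Delta_k^2}{2nT_k}.$$

Let $B$ be a standard Brownian motion in $\mathbb R^n$, independent of $X_0$ and the $\omega_k$. If $\hat\chi_k\neq0$, take

$$z_k=\hat\chi_k\frac{B(t_{k+1})-B(t_k)}{\sqrt{t_{k+1}-t_k}}.$$

Otherwise draw $z_k$ independently. By the strong Markov property, this realizes the algorithm with the correct law. Write $X(t),T(t),b(t)$ for the values at the largest $k\le\sigma$ with $t_k\le t$.

**Lemma 3.2.** Let $j<k\le\sigma$, and let $m$ be the number of successes in $[j,k)$.

(a) If $m<M$, then $R_j-R_k\prec G_j$. If $m\ge M$, then $\min_{j\le l<k}G_l\prec R_j-R_k$.

(b) The conditional probability that $\chi_l\ne\hat\chi_l$ is $O_\prec(n^{-1/2})$. The number of such $l\in[j,k)$ is $O_\prec(1+(k-j)/\sqrt n)$.

(c) W.o.p., $k-j\le C(m+\ln n)$. Moreover, $t_k-t_j\prec(k-j)/n\prec1+t_k-t_j$.

*Proof.* If $m<M$, then $f(X_j)$ is still stored, so $R_j-R_k\le S_j$. If $m\ge M$, every stored value is at most $R_j-c\min_l\Delta_l^2$. Lemma 3.1 now gives (a).

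By (3.1), a disagreement requires $\omega_l$ to lie within $O_\prec(n^{-1/2})$ of one of two points determined by the past. Freedman's inequality then gives (b).

A success multiplies $y$ by at most $2\gamma$, a failure multiplies it by $\theta$, and $1/n\le y\le n$ w.o.p. This proves the first part of (c). The rest follows from (b), since each iteration with $\hat\chi_l\ne0$ advances the clock by $n^{-1+o(1)}$. ∎

**Theorem 3.3 (Langevin representation).** Under the hypotheses of this section, uniformly for $0\le t\le t'\le\min(t+1,t_\sigma)$,

$$\Big\|X(t')-X(t)+\int_t^{t'}b\,\nabla f(X)\,ds-\int_t^{t'}\sqrt{2T}\,dB\Big\|_\infty\prec n^{-1/4}+\frac1M.$$

*Proof.* The interval contains $O_\prec(n)$ iterations, and the incomplete steps at its ends contribute $O_\prec(n^{-1/2})$. Fix a coordinate $i$. We split each step $\xi=\chi\Delta D$ into $P\xi$ and $uu^\top\xi$. Note that $\Delta^2\prec G\prec1$.

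*Tangential part.* The Brownian term of one iteration is $\hat\chi\Delta z_i/\sqrt n$. Let

$$e=(P\xi)_i-\hat\chi\Delta z_i/\sqrt n.$$

We always have $e\prec n^{-1/2}$. When $\chi=\hat\chi$ we have $e\prec1/n$, because $\Delta|u_i|\prec n^{-1/2}$. So the conditional second moment of $e$ is $O_\prec(n^{-3/2})$.

To bound its conditional mean, let $D'$ be obtained from $D$ by replacing $z$ with $-z$. The mean equals

$$\tfrac12\Delta\,E\big[(\chi(D)-\chi(D'))(PD)_i\big].$$

In the expansions of $f(X\pm\Delta D)$ and $f(X\pm\Delta D')$, the linear terms agree. The quadratic terms differ by $2\Delta^2\omega\,u^\top\nabla^2f\,Pz/\|\zeta\|^2\prec\Delta^2/n$. The higher terms are also $O_\prec(\Delta^2/n)$. Hence $\chi(D)\ne\chi(D')$ requires a trial value within $O_\prec(\Delta^2/n)$ of $R-c\Delta^2$.

Fix $z$ with $\|Pz\|^2\in[n/2,2n]$. For $|\omega|\le n^{1/4}$,

$$\frac{\partial}{\partial\omega}f(X\pm\Delta D)=\pm\frac{\Delta}{\|\zeta\|}\Big(\sqrt{nG}\,\big(1-(u^\top D)^2\big)+O(\Delta)\Big).$$

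This derivative has constant sign and modulus at least $\Delta\sqrt G/2$. So $\chi(D)\ne\chi(D')$ has probability $O_\prec(1/n)$, and the mean of $e$ is $O_\prec(n^{-3/2})$. Freedman's inequality gives $\sum e\prec n^{-1/4}$.

*Normal part.* With $w_k=\partial_if(X_k)/(nG_k)$, we have $u_iu^\top\xi=w_k\nabla f^\top\xi$. Taylor expansion gives

$$\nabla f^\top\xi=(R_{k+1}-R_k)-(S_{k+1}-S_k)-\tfrac12\chi^2a\Delta^2+O_\prec(G_k/\sqrt n).$$

We multiply by $w_k\prec1/(nG_k)$ and sum the four terms.

- For the first, cut the iterations into blocks of length $\min(M-1,\lfloor n^{1/3}\rfloor)$. On a block, $G$ is constant up to a factor $2$, and $R$ falls by $O_\prec(G)$. The total is $O_\prec(1/M+n^{-1/3})$.
- For the second, sum by parts. One step changes $\partial_if$ and $\ln G$ by $O_\prec(n^{-1/2})$. Thus $S_{k+1}(w_{k+1}-w_k)\prec n^{-3/2}$, while $w_kS_k\prec1/n$. The total is $O_\prec(n^{-1/2})$.
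- In the third, replacing $\chi$ by $\hat\chi$ costs $O_\prec(n^{-1/2})$ by Lemma 3.2(b). What remains is exactly $-\sum b_k\,\partial_if(X_k)(t_{k+1}-t_k)$.
- The fourth sums to $O_\prec(n^{-1/2})$. ∎

## 4 Accuracy attained with polynomial memory

**Assumption 4.1.** We have $f(x)=\sum_i\varphi(x_i)+\lambda g(x)$, where:

- $\varphi\in C^4$ is fixed, and $\varphi(t)-t^2$ and its first four derivatives are bounded;
- $\varphi(0)=0<\varphi(t)$ for $t\ne0$, $\varphi''(0)>0$, and $\alpha>0$ in (1.1);
- $g$ satisfies Assumption 3.1, its elements and their first partial derivatives are also bounded by $K$, $g(0)=0$, and $\nabla g(0)=0$.

The point $X_0$ is uniform on the sphere $\|x\|=r\sqrt n$, with $r$ fixed.

Algorithm 1 is invariant under rigid motions, so shifted and rotated versions are covered. If the rotation is uniformly random, $X_0$ may be any fixed point at distance $r\sqrt n$ from the minimizer. The Rastrigin function has $\varphi(t)=t^2+10(1-\cos2\pi t)$ and $\alpha\approx19.35$.

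From now on, constants hidden in $O(\cdot)$ and $\asymp$ depend only on $\varphi$ and $K$. For small $|\lambda|$, the function $f$ satisfies Assumption 3.1 with a larger $K$, and

$$f(x)\asymp\|x\|^2,\qquad\partial_if(x)=\varphi'(x_i)+O(|\lambda|).$$

Let $\pi_\beta\propto e^{-\beta f}$, with normalizing constant $\mathcal Z(\beta)$. For all $\beta>0$,

$$\beta\,\pi_\beta(f)\asymp n,\qquad\pi_\beta(a)=\beta\,\pi_\beta(G)\asymp1.\tag{4.1}$$

Indeed, convexity gives $\frac\beta2\pi_\beta(f)\le\ln\mathcal Z(\beta/2)-\ln\mathcal Z(\beta)=O(n)$. Integration by parts gives the identity in (4.1) and $n=\beta\,\pi_\beta(x^\top\nabla f)$. The latter implies both lower bounds, by $x^\top\nabla f=O(f)$ and by Cauchy–Schwarz.

Fix $\kappa\le\min(1,\varphi''(0))/4$ such that $\pi_\beta(a)\ge2\kappa$ and $\pi_\beta(G)\ge4\kappa\,\pi_\beta(f)/n$ for all $\beta$. Take

$$M=\lceil n^\mu\rceil,\qquad T_k=2R_k/n,\qquad d(x)=\operatorname{dist}(x,[-\rho,\rho]^n)/\sqrt n.$$

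Here $\rho$, and $T_*\le\rho^2/2$ below, are small constants. We call iteration $k$

- *admissible* if $a(X_k)\ge\kappa$, $G_k\ge\kappa T_k$, and $\|X_k\|_\infty\le\ln n$;
- *cold* if $T_k\le\rho^2$ and $d(X_k)^2\le\rho T_k$;
- *good* if it is admissible and, when $T_k\le2T_*$, also cold.

Given a small $\delta>0$ and a target $R_*$, let $\sigma$ be the first $k$ that is not good, or has $R_k\le R_*$, or equals $N=\lceil n^{1+\delta}M\rceil$.

Before $\sigma$ we have $\kappa T_k\le G_k\le LT_k$, so Section 3 applies. In particular $f(X_k)=(1-o(1))R_k$ for $k\le\sigma$. Lemma 3.2 gives the cooling estimates

$$\ln\frac{T_j}{T_k}\prec\frac1n+\frac{k-j}{nM}\prec\frac1n+\frac{1+t_k-t_j}{M}\qquad(j\le k\le\sigma),\tag{4.2}$$

$$R_N\le\exp(-n^{\delta/2})\quad\text{w.o.p. on }\{\sigma=N\}.\tag{4.3}$$

At a cold iteration, $\sum_{|x_i|>2\rho}x_i^2=O(\rho)\|x\|^2$ and $\frac1n\sum_i|x_i|=O(\rho)$. Suppose $|\lambda|\le\rho$. Expanding $\varphi$ at $0$ gives, up to factors $1+O(\rho)$,

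$$T=\varphi''(0)\|x\|^2/n,\qquad G=\varphi''(0)^2\|x\|^2/n,\qquad a=\varphi''(0).$$

So a cold iteration with $\|X_k\|_\infty\le\ln n$ is good. It has $b=1+O(\rho)$, and the drift in Theorem 3.3 is

$$-b\,\partial_if(x)=-\varphi'(x_i)+O(\rho|x_i|+|\lambda|).\tag{4.4}$$

Our task is to show that iteration $\sigma$ is itself good.

### 4.1 Temperatures bounded away from zero

We use the following criterion of Otto and Reznikoff [14, Theorem 1]. Suppose that the one-variable conditional laws of a measure proportional to $e^{-V}$ satisfy a logarithmic Sobolev inequality (LSI) with constant $\varrho$. Suppose also that $|\partial_i\partial_jV|\le k_{ij}$ for $i\ne j$, and that $\varrho I-(k_{ij})\succeq\varrho'I\succ0$, where $k_{ii}=0$. Then the measure satisfies an LSI with constant $\varrho'$.

The conditional laws of $\pi_\beta$ are bounded perturbations of a Gaussian. Hence, for every compact $J\subset(0,\infty)$ and $|\lambda|$ small in terms of $J$, the measures $\pi_\beta$, $\beta\in J$, satisfy an LSI with a constant independent of $n$.

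**Lemma 4.1.** There is $r_0=r_0(\varphi,K)$ with the following property. Let $r\ge r_0$, let $T_*$ be small in terms of $\rho$, and let $|\lambda|$ be small in terms of $r,\rho,T_*$. Then, w.o.p., $\|X_\sigma\|_\infty\le\ln n$, and iteration $\sigma$ is good if $T_\sigma\ge T_*$.

*Proof.* W.o.p., $\|X_0\|_\infty\le\frac12\ln n$, and the noise in Theorem 3.3 is at most $(\ln n)^{2/3}$ per coordinate on intervals of length at most one. A coordinate with $|x_i|\ge\frac12\ln n$ has inward drift at least $(\ln n)/C$. This proves the first claim.

*Step 1: a nonlinear diffusion.* Fix a large integer $m_0$, and consider the interval $[s,s+m_0+1]$ for an integer $s$.

If $s\ge1$, condition on the past, and put $Z(s)=X(s)$ and $\bar T=T(s)$. We may assume $\bar T\ge T_*$. If $s=0$, write $X_0=r\sqrt n\,\zeta/\|\zeta\|$ with $\zeta$ standard Gaussian, and put $Z(0)=r\zeta$ and $\bar T=2Ef(Z(0))/n$.

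In both cases, w.o.p., $\|X(s)-Z(s)\|=o(\sqrt n)$ and $Ef(Z(s))=n\bar T/2+o(n)$. By (4.2), $T(t)=\bar T+o(1)$ on the interval. Let

$$dZ=-\bar T\beta_t\nabla f(Z)\,dt+\sqrt{2\bar T}\,dB,\qquad\beta_t=\frac{\max(Ea(Z),\kappa/2)}{\max(EG(Z),\kappa\bar T/2)}.$$

The coefficient $\beta_t$ is a bounded Lipschitz function of $Ea$ and $\sqrt{EG}$, so a solution exists by the usual fixed-point argument [18].

By Gronwall's inequality, $Z(t)$ is a $C$-Lipschitz function of its Gaussian inputs. Gaussian concentration therefore gives $h(Z(t))-Eh(Z(t))\prec n^{-1/2}$ for $h\in\{a,\sqrt G,d\}$. The truncations are inactive at admissible points, so before $t_\sigma$,

$$|b(t)-\bar T\beta_t|\le C\|X(t)-Z(t)\|/\sqrt n+o(1).$$

Theorem 3.3 and Gronwall's inequality now give $\|X(t)-Z(t)\|=o(\sqrt n)$. Thus, w.o.p. and up to time $t_\sigma$,

$$h(X(t))=Eh(Z(t))+o(1),\qquad h\in\{a,\sqrt G,d\}.\tag{4.5}$$

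In particular, the truncations in $\beta_t$ are inactive up to that time.

*Step 2: entropy.* While they are inactive, Itô's formula shows that $Ef(Z)$ is constant. Let $\nu_t$ be the law of $Z(t)$, and define $\beta_*$ by $\pi_{\beta_*}(f)=Ef(Z)$. This value minimizes $\beta\mapsto\mathrm{KL}(\nu_t\|\pi_\beta)$. Both $\beta_t$ and $\beta_*$ are $\asymp1/\bar T$, so they lie in a compact set $J$ determined by $r$ and $T_*$.

Write $\mathcal S$ for differential entropy and $\mathcal I$ for Fisher information. The Fokker–Planck equation and the identity $\beta_tEG=Ea$ give

$$-\frac d{dt}\mathrm{KL}(\nu_t\|\pi_{\beta_*})=\frac d{dt}\mathcal S(\nu_t)=\bar T\big(\mathcal I(\nu_t)-n\beta_tEa\big)=\bar T\,\mathcal I(\nu_t\|\pi_{\beta_t}).\tag{4.6}$$

By the LSI, the right side is at least $\mathrm{KL}(\nu_t\|\pi_{\beta_t})/C\ge\mathrm{KL}(\nu_t\|\pi_{\beta_*})/C$.

Stam's inequality $\mathcal I\ge2\pi e\,n\,e^{-2\mathcal S/n}$, inserted in (4.6), gives $\mathcal S(\nu_{s+1})\ge-Cn$. The second moment gives $\mathcal S(\pi_{\beta_*})\le Cn$. Consequently

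$$\mathrm{KL}(\nu_t\|\pi_{\beta_*})\le Cn\,e^{-(t-s)/C}\qquad(t\ge s+1),$$

with $C$ independent of $m_0$.

*Step 3: the case $t_\sigma\ge m_0+1$.* Choose $s$ with $t_\sigma-s\in[m_0,m_0+1)$. The LSI implies Talagrand's transport inequality, so (4.5) yields

$$|h(X_\sigma)-\pi_{\beta_*}(h)|\le Ce^{-m_0/C}+o(1).$$

Also $\pi_{\beta_*}(\sqrt G)^2=\pi_{\beta_*}(G)-o(1)$ by the Poincaré inequality. For large $m_0$, the choice of $\kappa$ makes iteration $\sigma$ admissible.

For small $|\lambda|$, the marginal densities of $\pi_{\beta_*}$ are at most twice the density proportional to $e^{-\beta_*\varphi}$. So $\pi_{\beta_*}(d^2)$ is exponentially small in $1/\bar T$, with constants depending only on $\rho,\varphi,K$. If $T_\sigma\le2T_*$, it is at most $\rho\bar T/4$, and iteration $\sigma$ is cold.

*Step 4: the case $t_\sigma<m_0+1$.* Take $s=0$. Since $f-\|x\|^2=O(n)$, monotonicity in (4.6) gives

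$$\mathrm{KL}(\nu_t\|\pi_{\beta_*})\le\mathrm{KL}(\nu_0\|\pi_{1/(2r^2)})=O(n/r^2).$$

As $\beta_*=O(r^{-2})$, the same bound holds with $N(0,I/(2\beta_*))$ in place of $\pi_{\beta_*}$. Under that product measure, $\varphi''(x_i)$ has mean $2+O(1/r)$, by integration by parts. Superadditivity of relative entropy and Pinsker's inequality then give $Ea(Z)=2+O(1/r+|\lambda|)$.

Conservation of $Ef$ gives $EG(Z)=4r^2+O(r)$, while $\bar T=2r^2+O(1)$. By (4.5), iteration $\sigma$ is good when $r\ge r_0$. At $t=0$, the same computation shows that iteration $0$ is admissible. ∎

### 4.2 Low temperatures

At low temperature we compare each coordinate with a one-dimensional diffusion. The next lemma keeps the errors of Theorem 3.3 from accumulating.

**Lemma 4.2.** Let $W$ be a continuous path and $\vartheta>0$ a constant. Suppose that

$$x(t')-x(t)=\int_t^{t'}v\,ds+W(t')-W(t)+o(1)$$

uniformly for $0\le t'-t\le1$. Let $dY=-U'(Y)dt+dW+d\Lambda$, with $\Lambda$ continuous and nondecreasing. Assume that $v\le-U'(Y)-4\vartheta$ whenever $0\le x-Y\le3\vartheta$. If $x(s)-Y(s)\le\vartheta'$ with $0\le\vartheta'\le2\vartheta$, then for $t\ge s$,

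$$x(t)-Y(t)\le\max\big(0,\vartheta'-3\vartheta(t-s)\big)+o(1).$$

*Proof.* The jumps of $x-Y$ are $o(1)$. Over an interval of length $l$ on which $x-Y\in[0,3\vartheta]$, its increment is at most $-4\vartheta l+o(1)(1+l)$. Apply this from the last time at which $x-Y\le0$, or from $s$ if there is no such time. ∎

Let $\eta$ be small, $\rho\le\eta$, and $y_*=\rho/4$. On $[y_*,\infty)$ put $U(y)=\varphi(y)-\eta y^2-\text{const}$, normalized by $U(y_*)=0$. Consider

$$dY=-U'(Y)\,dt+\sqrt{2T}\,dB_i,\quad\text{reflected at }y_*,\tag{4.7}$$

with constant $T$. Its stationary density is proportional to $e^{-U/T}$. The exponent $\alpha$ enters through the following estimate, which is uniform in the temperature.

**Lemma 4.3.** Let $\alpha'>\alpha$, and let $\eta$ be small in terms of $\alpha'$. For all $T\in(0,1]$ and $\tau\ge1$, the stationary solution of (4.7) avoids $y_*$ during $[0,\tau]$ with probability at most $C\tau^{-1/\alpha'}$.

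*Proof.* Choose $\alpha<\alpha_1<\alpha_2<\alpha'$, and let $U^\uparrow(y)=\max_{[y_*,y]}U$. The function $U$ increases up to a point depending only on $\varphi$. Beyond that point, $(1-O(\eta))\varphi\le U\le\varphi$. Hence

$$U^\uparrow\le(1+\alpha_1)U.$$

Also $U(y)\ge(y-y_*)/C$, $|U'(y)|\le C(1+y)$, and $\int e^{-U/T}\ge T/C$.

For $z\ge1$, let $p$ be the first point with $U(p)=zT$. Then $p-y_*\le CzT$. We have $U^\uparrow-U\le\alpha_1zT/(1+\alpha_1)$ on $[y_*,p]$, and $U\ge zT/(1+\alpha_1)$ on $[p,\infty)$. There are three ways to avoid $y_*$.

First, $Y(0)\ge p$. This has probability at most $Cze^{-z/(1+\alpha_1)}$.

Second, $Y$ starts at $y<p$ and reaches $p$ before $y_*$. Given $y$, this has probability

$$\frac{\int_{y_*}^ye^{U/T}}{\int_{y_*}^pe^{U/T}}\le Cz^2e^{U^\uparrow(y)/T-z}.$$

Its integral against the stationary density is at most $Cz^3e^{-z/(1+\alpha_1)}$.

Third, $Y$ stays in $(y_*,p)$. The mean exit time from any point is at most

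$$\frac1T\iint_{y_*<u<v<p}e^{(U(u)-U(v))/T}\,du\,dv\le Cz^2e^{\alpha_1z/(1+\alpha_1)}=:m.$$

By the Markov property, this case has probability at most $2^{-\lfloor\tau/(2m)\rfloor}$.

For large $\tau$, the choice $z=(1+\alpha_1)(\ln\tau)/\alpha_2$ makes all three bounds at most $C\tau^{-1/\alpha'}$. ∎

**Theorem 4.4 (accuracy and cost).** Let Assumption 4.1 hold with $r\ge r_0$. Let $\mu,\varepsilon>0$ and $M=\lceil n^\mu\rceil$. There are $\lambda_0,\delta>0$, independent of $n$, such that for $|\lambda|\le\lambda_0$, with probability tending to one:

1. $f(X_k)\ge f(X_0)/2$ for all $k\le n^{1-\varepsilon}M$;
2. if $\mu\le\alpha$, then $f(X_k)\le n^{1-\mu/\alpha+\varepsilon}$ for all $k\ge n^{1+\varepsilon}M$;
3. if $\mu>\alpha$, then $f(X_k)\le\exp(-n^{\delta/2})$ for all $k\ge n^{1+\varepsilon}M$.

*Proof.* If $\mu\le\alpha$, we may assume $\varepsilon<\mu/\alpha$, and we set $R_*=n^{1-\mu/\alpha+\varepsilon}$. If $\mu>\alpha$, we may assume $\varepsilon<\mu/\alpha-1$, and we set $R_*=0$. Choose $\alpha'>\alpha$ and $\delta<\min(\varepsilon,\mu,1)$ with

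$$3\delta-(\mu-\delta)/\alpha'\le-\mu/\alpha+\varepsilon/3.$$

Then choose $\eta,\rho,\vartheta,T_*,\lambda_0$ in this order, each small in terms of the preceding ones. All statements about $X$ below are up to time $t_\sigma$.

*Comparison processes.* Let $s_0$ be the first time at which $T(t)\le2T_*$. It exists w.o.p., by Lemma 4.1 and (4.3). Put $\tau=Mn^{-\delta}$ and $s_m=s_0+m\tau$. Since $t_\sigma\prec N/n$, we need only $m\le n^{3\delta}$.

By (4.2), the relative change of $T$ on $[s_m,s_{m+2}]$ is $O_\prec(n^{-\delta})$. So Theorem 3.3 holds there with noise $\sqrt{2T(s_m)}\,B$ and error $o(1)$.

On this interval, let $Y_i^m$ solve (4.7) with $T=T(s_m)$ and independent stationary initial values. Given the past at $s_m$, these processes are independent over $i$. Write $x_i(t)$ for the coordinates of $X(t)$. By (4.4), the drift $v$ of $x_i$ satisfies

$$v+U'(Y)\le-2\eta Y+O(\rho Y+\vartheta+|\lambda|)\le-4\vartheta$$

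whenever $Y\ge y_*$ and $0\le x_i-Y\le3\vartheta$. Hence Lemma 4.2 applies.

*Starting the comparison.* Compare $x_i$ with the solution of (4.7) started from $\ln n$ at time $s_0$. Here $T\ge T_*$ and $U^\uparrow-U\le C$. Use the two formulas in the proof of Lemma 4.3 with $p=\ln^2n$. They show that the mean exit time is at most $C\ln^4n$, and that the exit is at $y_*$ w.o.p. So $x_i\le y_*+\vartheta$ at some time in $[s_0,s_0+\tau/2]$. Lemma 4.2 then gives $x_i\le Y_i^0+\vartheta$ on $[s_1,s_2]$.

*Continuing it.* Suppose that $x_i\le Y_i^m+\vartheta$ on $[s_{m+1},s_{m+2}]$, and that $Y_i^m$ visits $y_*$ in the first half of that interval. At the visit, $x_i\le Y_i^{m+1}+\vartheta$. By Lemma 4.2, the same inequality holds on $[s_{m+2},s_{m+3}]$.

Make the same construction for $-x_i$, using $\varphi(-\cdot)$ and $-B_i$. Call $i$ *lost* if one of these visits fails to occur, for either sign. By Lemma 4.3, the expected number of lost coordinates is at most $Cn^{1+3\delta}\tau^{-1/\alpha'}$. So, with probability tending to one, there are at most $n^{1-\mu/\alpha+\varepsilon/2}$ of them. If $\mu>\alpha$, there are none.

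*The iterates stay cold.* We claim that, w.o.p., for all $m$ and $t$,

$$\sum_i\big(Y_i^m(t)-\rho/2\big)_+^2\le\rho\,nT(s_m)/8.$$

At a fixed time, the summands are independent and uniformly sub-exponential. Their mean is at most $Ce^{-1/(CT(s_m))}$ with $C$ independent of $T_*$, hence at most $\rho T(s_m)/32$. If $T(s_m)\ge n^{-1/4}$, Bernstein's inequality gives half the claimed bound. Otherwise, all $Y_i^m(t)\le\rho/3$ w.o.p. A time grid of spacing $n^{-10}$ and the Brownian modulus of continuity prove the claim.

The lost coordinates contribute at most $n^{1-\mu/\alpha+\varepsilon/2}\ln^2n=o(R_\sigma)$ to $n\,d(X_\sigma)^2$ if $\mu\le\alpha$, and nothing otherwise. So iteration $\sigma$ is cold, and therefore good, if $t_\sigma\ge s_1$. If $t_\sigma<s_1$, it is good by Lemma 4.1.

Thus $R_\sigma\le R_*$ or $\sigma=N$. Claims 2 and 3 follow from (4.3) and the monotonicity of $R_k$. By (4.2), $f(X_k)=(1-o(1))R_0$ for $k\le\min(\sigma,n^{1-\varepsilon}M)$. This forces $\sigma>n^{1-\varepsilon}M$ and proves claim 1. ∎

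## 5 Lower bounds for shorter memory

### 5.1 Polynomial memory

We now show that the exponent in Theorem 4.4 cannot be improved for any admissible $\varphi$. The proof counts the coordinates that enter a critical well just after it has become too deep to leave.

**Theorem 5.1 (matching lower bound).** Let Assumption 4.1 hold with $r\ge r_0$. Let $0<\mu<\alpha$, $\varepsilon>0$, and $M=\lceil n^\mu\rceil$. There is $\lambda_0>0$ such that, for $|\lambda|\le\lambda_0$ and every fixed $A$,

$$P\Big(\min_{k\le n^A}f(X_k)\ge n^{1-\mu/\alpha-\varepsilon}\Big)\to1.$$

*Proof.* Assume $\varepsilon<\min(\mu/\alpha,1-\mu/\alpha)$. We use the construction of Theorem 4.4, decreasing $\delta,\eta,\rho,\vartheta,T_*,\lambda_0$ in that order as needed. We discard events of probability $o(1)$ without further comment.

*The critical well.* Choose a maximizer $(p,q)$ in (1.1) with $|q|$ minimal. By symmetry, assume $0<p<q$. Put $H=\varphi(p)-\varphi(q)$. Then

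$$\varphi(p)=\max_{[0,q]}\varphi=(1+1/\alpha)H.$$

By minimality, $\max_{[0,y]}\varphi-\varphi(y)<H$ for $0<y<q$. By continuity,

$$H':=\max_{0\le y\le q}\Big(\min\big(\max_{[0,y]}\varphi,\max_{[y,q]}\varphi\big)-\varphi(y)\Big)<H.$$

Let $\bar T=H/((\mu+3\delta)\ln n)$. Let $s'$ and $s''$ be the first times at which $T(t)\le\bar T$ and $T(t)\le1/\ln^2n$, respectively. By (4.2), $s'+2\tau<s''<t_\sigma\le Mn^{2\delta}$, and the noise can be frozen at temperature $\bar T$ on $[s',s'+2\tau]$.

In this proof, put $U(y)=\varphi(y)+\eta y$. By (4.4) and Lemma 4.2 with signs reversed, a diffusion in $[-1,q]$ with drift $-U'$ bounds $x_i$ from below.

*Entering the well.* A *trial* for a coordinate with $|x_i|\le2\rho$ starts

$$dY=-U'(Y)\,dt+\sqrt{2\bar T}\,dB_i$$

at $-2\rho$. It fails after one unit of time unless $|Y|\le5\rho$ throughout that unit and $Y\ge4\rho$ at its end. Otherwise it continues until $Y$ leaves $(3\rho,q)$, and it succeeds if the exit is at $q$.

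By Schilder's theorem applied to a straight path, the first stage is passed with probability at least $e^{-O(\eta^2)/\bar T}$. The second is passed with probability at least $\int_{3\rho}^{4\rho}e^{U/\bar T}\big/\int_{3\rho}^qe^{U/\bar T}$. So a trial succeeds with probability

$$\varpi\ge e^{-(\varphi(p)+O(\eta))/\bar T}.$$

From any point, the mean exit time from $(3\rho,q)$ is at most

$$\frac1{\bar T}\int_{3\rho}^q\min\Big(\int_{3\rho}^ye^{U/\bar T},\int_y^qe^{U/\bar T}\Big)e^{-U(y)/\bar T}dy\le\frac C{\bar T}e^{(H'+O(\eta))/\bar T}\le\tau n^{-\delta}.$$

Hence, w.o.p., every trial ends within time $\tau$.

At each time $s'+j$ with $0\le j<\lfloor\tau\rfloor$, coldness leaves at least $n/2$ coordinates in $[-2\rho,2\rho]$. None of them is in a running trial, since that would force $x_i\ge3\rho-\vartheta$. Start trials for $\lfloor n/2\rfloor$ of them. On the exceptional event that too few are available, use auxiliary independent Brownian motions.

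The trials use different coordinates of $B$ or disjoint time intervals. By Knight's theorem they are independent. The number of successes is therefore binomial, with mean

$$\lfloor n/2\rfloor\lfloor\tau\rfloor\varpi\ge\tfrac14n^{1+\mu-\delta-(\mu+3\delta)(1+1/\alpha+O(\eta))}\ge n^{1-\mu/\alpha-\varepsilon/2}.$$

*Staying until $s''$.* Choose $p'\in(p,q)$ with $\varphi'(p')<0$ and $\varphi(p')\ge\varphi(p)-\eta$. After a success, compare $x_i$ with

$$dY=-U'(Y)\,dt+\sqrt{2T(t)}\,dB_i-d\Lambda,$$

started at $q$ and reflected downward at $q$. Stop it on reaching $p'$, or at time $\min(s'',t_\sigma,Mn^{2\delta})$. With $\bar U=\max_{[p',q]}U$, put

$$h(t,y)=\int_y^qe^{(U(v)-\bar U)/T(t)}\,dv.$$

This function is annihilated by the generator, and it is nonincreasing in $t$. So $h(t,Y)-e^{(U(q)-\bar U)/\bar T}\Lambda$ is a supermartingale starting at zero.

We have $E\Lambda\le CMn^{2\delta}$, $\bar U-U(q)\ge H-O(\eta)$, and $h(t,p')\ge1/(C\ln^2n)$. The conditional probability of reaching $p'$ is thus at most

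$$C(\ln n)^2\,n^{\mu+2\delta-(\mu+3\delta)(1-O(\eta))}=o(1).$$

By Markov's inequality, at least $\frac12n^{1-\mu/\alpha-\varepsilon/2}$ successes are followed by $x_i\ge p'-\vartheta$ until $s''$. Such a coordinate starts no further trial, so these coordinates are distinct.

*Staying afterwards.* From iteration $\sigma$ on, choose $T_k=G_k/a(X_k)$, so that $b_k=1$. Since $R_k\le R_*=o(n)$, we have $a(X_k)\ge\kappa$ and $T_k\le CR_*/n$. The bound $\|X_k\|_\infty\le\ln n$ persists by the first paragraph of the proof of Lemma 4.1. Theorem 3.3 therefore applies up to iteration $n^A$.

After $s''$ we have $T\le1/\ln^2n$, so the noise over unit intervals is $o(1)$ w.o.p. The drift is at least $1/C$ where $|x_i-p'|\le3\vartheta$. Hence the counted coordinates remain above $p'-2\vartheta$. Since $f\asymp\|x\|^2$, the claim holds after $s''$. Before $s''$, we have $f(X_k)\ge n/(3\ln^2n)$. ∎

### 5.2 Fixed memory

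Theorem 3.3 gives no information for fixed $M$, so this case needs a separate argument.

**Theorem 5.2.** Let Assumption 4.1 hold with any $r>0$ and sufficiently small $|\lambda|$, and fix $M\ge1$. There is $C$ such that, for large $n$,

$$P\big(\inf_kf(X_k)\le n/C\big)\le e^{-\sqrt n/C}.$$

*Proof.* Lemma 3.8 of [6] gives a nonnegative merit function with $\Phi_0\le f(X_0)+C\Delta_0^2$ and $\Phi_k-\Phi_{k+1}\ge\Delta_k^2/C$. Its proof uses only the acceptance inequality and the stepsize update. For $M=1$, the function $f+c\Delta^2/\gamma^2$ has the same properties. Hence $\sum_k\Delta_k^2\le Cn$ on every run.

Since $\alpha>0$, there are $p_1<p_2$ on the same side of $0$ with $\varphi'(p_1)<0<\varphi'(p_2)$. Choose $l>0$ so that the intervals $[p_j-3l,p_j+3l]$ are disjoint and avoid $0$, and so that $\partial_if$ has the sign of $\varphi'(p_j)$ when $x_i$ lies in the $j$-th interval.

Let $\psi$ be a $C^2$ bump that is positive exactly on $(p_1-l,p_2+l)$ and equals $1$ on $[p_1+l,p_2-l]$. Take it monotone on the two ramps and convex near the ends of its support. Then

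$$\tfrac12\big(\psi(t+v)+\psi(t-v)\big)\ge(1-Cv^2)\,\psi(t)\quad\text{for all }t,v.\tag{5.1}$$

Put $V_k=\sum_i\psi((X_k)_i)$. By concentration on the sphere, $V_0\ge n/C$ except with probability $e^{-n/C}$.

*Iterations with $\Delta_k^2\le\sqrt n$.* Let $\mathcal A$ be the set of acceptable directions. The accepted direction $v$ has sub-probability density

$$w(v)=1_{\mathcal A}(v)\big(2-1_{\mathcal A}(-v)\big).$$

Suppose that $|\Delta v_i|\le l$ and $\psi(x_i+\Delta v_i)>\psi(x_i-\Delta v_i)$. Moving coordinate $i$ from $x_i-\Delta v_i$ to $x_i+\Delta v_i$ then lowers $f$, whatever the other coordinates are. So changing the sign of $v_i$ cannot increase $w$.

Split $\psi(x_i+\Delta v_i)$ into its even and odd parts in $v_i$. The odd part contributes at least $-P(|\Delta D_i|>l)\ge-C\Delta^4/n^2$. With (5.1) for the even part,

$$E[V_{k+1}\mid\text{past}]\ge e^{-C\Delta_k^2/n}V_k-C\Delta_k^2/\sqrt n.$$

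By Taylor's theorem, the centered increment of $V_k$ is sub-Gaussian with variance proxy $C(\Delta_k^2+\Delta_k^4)$. These proxies sum to at most $Cn^{3/2}$.

*Iterations with $\Delta_k^2>\sqrt n$.* There are at most $C\sqrt n$ of them. By (5.1), $\psi\ge0$, and $\Delta_k^2\le Cn$, the mean of $V$ at either trial point is at least $e^{-C\Delta_k^2/n}V_k$. Fix $\epsilon_0>0$. Concentration on the sphere gives

$$V_{k+1}\ge e^{-C\Delta_k^2/n}V_k-\epsilon_0\Delta_k^2,$$

except with probability $4e^{-\epsilon_0^2\sqrt n/C}$.

Multiply $V_k$ by the bounded predictable factor $\exp(C\sum_{j<k}\Delta_j^2/n)$, and sum these inequalities. The exponential maximal inequality for martingales gives

$$\inf_kV_k\ge(V_0-C\epsilon_0n)/C,$$

except with probability $C\sqrt n\,e^{-\epsilon_0^2\sqrt n/C}$, where $C$ does not depend on $\epsilon_0$. Choose $\epsilon_0$ small and use $f(X_k)\ge V_k/C$. ∎

In particular, polynomially many independent restarts do not rescue the monotone method.

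## 6 Conclusions and future work

On weakly coupled multi-well functions with a distant random start, the memory of max-$M$ direct search acts as an annealing time. For $\lambda=0$ and $M=\lceil n^\mu\rceil$, the method spends $n^{1+\mu+o(1)}$ evaluations. It reaches the gap $n^{1-\mu/\alpha+o(1)}$ when $\mu<\alpha$, and the global minimizer when $\mu>\alpha$. This gives a class of landscapes with the provable advantage asked for in [6], together with the exact exponent of the memory it requires.

The results are asymptotic, and $\alpha$ is large for the standard Rastrigin function. They explain what the acceptance rule does, but they do not make it competitive with methods that exploit separability. They also do not explain the good performance of $M=2$ on small budgets reported in [6]. The critical case $\mu=\alpha$, strong coupling, and noisy function values remain open. Theorem 3.3 does not require weak coupling and may serve as a starting point for the second of these.
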